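# The Price of Running the Inner Loop Backwards in Approximate Bi-level Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact gradient in approximate bi-level optimization (ABLO) needs the $r$ iterates of an inner gradient descent in reverse order. Storing them takes $r$ parameter vectors, and the unbiased first-order method (UFOM) regenerates them in time of order $r^2$. Small gradient steps are invertible, so a third option is to walk the loop backwards, recording just enough to make this work in finite precision. We determine the cost of this option. Let $B_l$ be the step size times the Hessian at step $l$. With $k$ gradients or Hessian-vector products per step, where $k$ is at least logarithmic, the optimal record has size

$$-\sum_l \ln\det(I-B_l)\;+\;\Theta\Big(\frac1k\sum_l\|B_l\|_F^2\Big)$$

nats, up to $O(p+r)$ machine words in dimension $p$. The sums run over the worst stretch of consecutive steps. The first term has coefficient exactly one and is signed, so negative curvature refunds memory. The second term is optimal in the worst case: even a volume-preserving loop cannot be reversed for free. The upper bound needs neither convexity nor low rank.

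## 1. Introduction

Approximate bi-level optimization (ABLO) tunes outer parameters by differentiating through $r$ steps of an inner gradient descent (GD) on $p$ parameters. It underlies gradient-based hyperparameter optimization and meta-learning. Back-propagation visits the inner iterates from last to first, and keeping all of them is often too expensive.

There are several remedies. The first-order method (FOM) drops every second derivative. Truncation (Shaban et al., 2019) and binomial expansion (Zhang et al., 2026) drop some of the terms. All three are biased. Likhosherstov et al. (2021) showed that FOM's bias can prevent convergence. Their unbiased method, UFOM, computes the exact gradient with probability $q$, rebuilding each iterate from the initial point. This takes constant memory and $O(r+qr^2)$ expected time, and adds variance proportional to $1/q-1$. Checkpointing (Griewank, 1992) takes time of order $r^{1+1/c}$ with a fixed number $c$ of stored iterates, or $r\log r$ with $\log r$ of them. Reversible learning (Maclaurin et al., 2015) runs momentum SGD backwards, storing a number of bits proportional to $p$ at every step.

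UFOM returns to the initial point even when each GD step can be inverted by a short fixed-point iteration. The obstacle to inversion is that rounding errors grow exponentially on the way back. This suggests a question: *how many bits must be recorded to walk the inner loop backwards, and how does that number depend on the time spent per step?*

We answer it with an algorithm, *Shuffled-Buffer Reversal* (SBR), and matching lower bounds.

1. SBR uses $O(k+\log)$ queries per step and restores its iterates bit for bit. Its record is the **net volume contraction of the loop plus an excess of order $1/k$** (Theorem 1).

2. The first term is necessary for every sequence of Hessians of norm at most $1/2$. **The excess is necessary too**, for every reversal scheme (Theorem 2).

3. These bounds give the minimax time-memory tradeoff (Corollary 1). In particular, reversing a loop with essentially no net contraction in constant memory can take $\tilde\Theta(r^2)$ queries.

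4. The step-size condition is sharp. Beyond it, $rp$ bits can be necessary even when every Hessian along the trajectory is zero (Theorem 3).

The upper bound covers the fixed inner loss of ABLO, as well as losses that change between steps. The lower bounds use changing losses and concern the restoration of iterates without recomputation. They do not apply to checkpointing. Appendix A discusses related work, and Appendix B contains the proofs.

## 2. Preliminaries

### 2.1 ABLO and its exact gradient

Fix outer parameters $\theta$ and a task, and omit both from the notation. The inner loop starts at $\phi_0=V(\theta)\in\mathbb R^p$ and runs

$$\phi_j=\Phi_j(\phi_{j-1}),\qquad \Phi_j(x)=x-\nabla f_j(x),\qquad f_j=\alpha_j\mathcal L^{in}.$$

Thus $f_j$ includes the step size $\alpha_j$. The gradient of $\mathcal L^{out}(\phi_r)$ with respect to $\theta$ is

$$\partial_\theta\mathcal L^{out}(\phi_r)+(\partial_\theta V)^\top v_0-\sum_{j=1}^r\alpha_j\,\partial^2_{\theta\phi}\mathcal L^{in}(\phi_{j-1})^\top v_j,\tag{1}$$

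where $v_r=\partial_\phi\mathcal L^{out}(\phi_r)$ and $v_{j-1}=(I-\nabla^2f_j(\phi_{j-1}))v_j$. If the iterates arrive in reverse order, (1) takes $r$ Hessian-vector products and a constant number of vectors.

### 2.2 Reversal schemes

A *query* to $f_j$ is a gradient or a Hessian-vector product at any point. A *reversal scheme* with tolerance $\delta\in(0,1]$ is a randomized algorithm that starts from a given $x_0$ and makes two sweeps.

- In forward stage $j=1,\dots,r$, it may query $f_j$. It must place in its memory a point $x_j$ with
$$\|x_j-\Phi_j(x_{j-1})\|\le\delta.\tag{2}$$
- In backward stage $j=r,\dots,1$, it may query $f_j$ again. It must output $x_{j-1}$ exactly.

A run is *correct* if all these requirements hold. Condition (2) is the guarantee of any finite-precision GD, and the scheme may choose its own rounding errors. The loss $f_j$ may depend on $x_0,\dots,x_{j-1}$, but not on the scheme's future coin flips.

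Between stages the scheme keeps only a bit string. Its *memory* is the greatest length of this string, measured in nats (one bit is $\ln2$ nats). Our upper bounds also count the workspace within a stage.

## 3. Shuffled-Buffer Reversal (SBR)

Vectors are stored on a fine lattice $\eta\mathbb Z^p$, where addition is exact. We write $[z]$ for the lattice approximation of an expression $z$ computed by a fixed deterministic routine. The routine for $\Phi_j^{-1}(x')$ runs a fixed number of iterations $z\leftarrow x'+\nabla f_j(z)$, starting from $z=x'$.

Give the iterate $x$ a small companion vector $a$, and consider the update

$$x'=[\Phi_j(x)]+a,\qquad a'=[\Phi_j^{-1}(x')]-x.$$

It can be undone exactly. With $B=\nabla^2f_j(x)$ we have $a'\approx(I-B)^{-1}a$, so the companion may grow at the rate of the *largest* eigenvalue of $B$. SBR spreads this growth evenly over all directions. Only the determinant then matters, and the growth is removed by moving low-order bits to a stack called the *tape*.

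Pad $p$ to a power of two with coordinates on which the losses do not depend, and index coordinates by bit strings $u$. A *random shuffle* is the signed permutation

$$(\Pi z)_u=(-1)^{\epsilon+t\cdot u}z_{u\oplus t'},$$

where the bit $\epsilon$ and the strings $t,t'$ are uniform and independent. Averaging over $t$ removes the off-diagonal entries of a matrix, and averaging over $t'$ equalizes the diagonal. Hence

$$\mathbb E\,\Pi=0,\qquad \mathbb E\,\Pi^\top M\Pi=\frac{\operatorname{tr}M}{p}\,I.\tag{3}$$

Each stage uses a shuffle $\Pi_0$ of $\mathbb R^{2p}$ and, independently of it, $k\le p$ pairs $(\Pi_i,\Pi_i')$ of independent shuffles of $\mathbb R^p$. Different pairs need only be pairwise independent. We take their descriptions to be $k$ values of a random affine function over the field of size $4p^4$. One stage therefore has a seed of $O(\log 2p)$ bits. Define

$$C_i=\sum_{d\ge1:\ d^3\mid i}d^2B^d,\qquad E_i=C_i-\tfrac12\,\Pi_i'^{\top}C_i\Pi_i'.\tag{4}$$

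The $C_i$ average to $-\ln(I-B)=\sum_d B^d/d$ while rarely using high powers. They are applied through Hessian-vector products and are never formed.

**Algorithm 1: SBR, forward stage $j$.** The state consists of $x$, a buffer $w=(a,b)\in\mathbb R^{2p}$, the tape, and a second stack called the *log*. Initially $w$ is a fixed lattice vector with $R\le\|w\|\le4R$. The small parameters $R$ and $\eta$ are set in Appendix B.1.

1. *Shuffle.* Draw a seed and set $w:=\Pi_0w$.
2. *Transfer.* With $B=\nabla^2f_j(x)$, for $i=1,\dots,k$ set
$$y:=[E_i(a+\Pi_ib)/k],\qquad a:=a-y,\qquad b:=b+\Pi_i^\top y.$$
3. *Step.* Set $x':=[\Phi_j(x)]+a$, then $a:=[\Phi_j^{-1}(x')]-x$, then $x:=x'$. This is $x_j$.
4. *Rescale.* While $\|w\|>4R$, shift all $2p$ coordinates right by one bit and push the dropped bits on the tape. While $\|w\|<R$, shift them left and fill the last bits with a block popped from the tape, or with zeros if it is empty.
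5. *Log.* Record the seed and the numbers of right shifts, left shifts and zero fills.

The backward stage pops the log and undoes lines 4, 3, 2 and 1, in that order. Each move in line 2 leaves $a+\Pi_ib$ exactly unchanged, so the same $y$ can be recomputed.

**Proposition 1.** *Under Assumptions 1 and 2 below, every run of SBR is correct. Over both sweeps it uses at most $8k$ Hessian-vector products and $O(\log Q)$ gradients per loss. Apart from the tape, it uses $O(p+r)$ words of $O(\log Q)$ bits.*

## 4. Theoretical Results

We first state the assumptions and relate the computed iterates to the ABLO gradient. We then give the upper and lower bounds, and use them to choose $k$.

### 4.1 Assumptions

**Assumption 1.** There are $\rho<1$ and an integer $Q\ge\max(3,p,r,1/\delta,\|x_0\|)$ such that, for all $j$, we have $\|\nabla^2f_j\|\le\rho$ everywhere, $\nabla^2f_j$ is $Q$-Lipschitz, and $\|\nabla f_j(x_{j-1})\|\le Q$.

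Likhosherstov et al. (2021) assume that both losses have $L_1$-bounded, $L_2$-Lipschitz gradients, that the second derivatives in (1) are $L_3$-Lipschitz, and that $\|\partial_\theta V\|\le M_1$. These conditions imply Assumption 1 when $\alpha_jL_2\le\rho$.

**Assumption 2.** The point $x_0$ lies on the lattice. Queries at lattice arguments are answered deterministically, by lattice vectors with error at most $\eta$ per coordinate.

Constants in $O(\cdot)$ depend only on $\rho$. The lower bounds hold even with exact answers to queries.

### 4.2 Accuracy of the gradient

Back-propagation with SBR returns the same bits as back-propagation with a stored array of $x_0,\dots,x_r$. What remains is the usual effect of rounding in the forward pass.

**Proposition 2.** *Under the conditions of Likhosherstov et al. listed above, let $L\ge1$ bound $r,L_1,L_2,L_3,M_1$ and $\sum_j\alpha_j$. Suppose $\alpha_jL_2\le1$ and $\partial^2_{\phi\phi}\mathcal L^{in}\succeq-\mu I$ with $\mu\ge0$, and put $\Lambda=\prod_j(1+\alpha_j\mu)$. If $\|x_0-\phi_0\|\le\delta$ and (2) holds, then replacing every $\phi_j$ by $x_j$ changes (1) by $O(L^6\Lambda^3\delta)$.*

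For convex inner losses $\Lambda=1$. For unstable loops, this guarantee needs $O(\log\Lambda)$ more bits per word, whether or not the iterates are stored. The results below do not involve $\Lambda$.

### 4.3 Memory of SBR and lower bounds

Let $B_l=\nabla^2f_l(x_{l-1})$. For a window $0\le i\le j\le r$, define

$$\mathbb K_{i,j}=-\sum_{l=i+1}^{j}\ln\det(I-B_l),\qquad \mathbb F_{i,j}=\sum_{l=i+1}^{j}\|B_l\|_F^2.$$

The steps in the window shrink infinitesimal volumes by the factor $e^{\mathbb K_{i,j}}$.

**Theorem 1 (Memory of SBR).** *Under Assumptions 1 and 2, let $1\le k\le p$. With probability at least $1-1/Q$, the memory of SBR is at most*

$$\max_{0\le i\le j\le r}\Big(\mathbb K_{i,j}+\frac{C_\rho}{k}\,\mathbb F_{i,j}\Big)+O\big((p+r)\log Q\big),$$

*where $C_\rho$ depends only on $\rho$.*

The lower bound uses quadratic losses. Fix any symmetric matrices $\bar B_1,\dots,\bar B_r$ and $\sigma\ge0$ with $\|\bar B_l\|+4\sigma\le1/2$. Let $W_l=(N_l+N_l^\top)/\sqrt{2p}$, where the $N_l$ have independent standard Gaussian entries. Independently, draw each $u_l$ uniformly from the unit ball. Set $x_0=0$ and

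$$B_l=\bar B_l+\sigma W_l,\qquad f_l(x)=\tfrac12x^\top B_lx-c_l^\top x,\qquad c_l=u_l-(I-B_l)x_{l-1}.\tag{5}$$

Thus $\Phi_l(x_{l-1})=u_l$. The scheme may know $\sigma$ and all the $\bar B_l$.

Call the instance *regular* if $\|W_l\|\le3$ for all $l$. Davidson and Szarek (2001, Theorem II.11) show that $\mathbb P(\lambda_{\max}(W_l)\ge2+t)\le e^{-pt^2/4}$ for $t>0$. So the instance is regular with probability at least $1-2re^{-p/4}$.

**Theorem 2 (Both terms are necessary).** *Let $\delta\le1/(3pr)$, fix $0\le i<j\le r$, and run any reversal scheme on (5).*

1. *Let $\sigma=0$ and $t\ge0$. However many queries it makes, the probability that the scheme is correct and has memory at most $\mathbb K_{i,j}-t$ is at most $2e^{1-t}$.*
2. *Let $\sigma>0$ and $1\le k\le p/4-1$. Suppose the scheme makes at most $k(j-i)$ queries to $f_{i+1},\dots,f_j$ in total. The probability that the instance is regular, the scheme is correct, and its memory is at most*
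$$\mathbb K_{i,j}+\frac{(j-i)\,p\sigma^2}{8(k+1)}-8$$
*is less than $1/4$.*

Since $\mathbb E\|\sigma W_l\|_F^2=(p+1)\sigma^2$, the excess is governed by the part of the Hessian that is not known in advance.

The condition $\rho<1$ cannot be relaxed to any $\rho>1$.

**Theorem 3 (Large steps).** *For every $\rho>1$ there are $\delta_0>0$ and, for all $p$ and $r$, a distribution over starting points and convex losses with the following properties. The losses have bounded gradients, Lipschitz Hessians and $\|\nabla^2f_j\|\le\rho$. If $r\delta<\delta_0$, then every correct run has $B_1=\dots=B_r=0$. Yet any scheme with at most $rp-3$ bits of memory is correct with probability at most $1/4$.*

### 4.4 Optimal choice of $k$

Let $\mathcal C(K,F)$ be the class of instances that satisfy Assumption 1 with $\rho=1/2$, have $\|B_l\|_F^2\le F$ for all $l$, and have $\mathbb K_{i,j}\le K+2\sqrt r$ on all windows. These conditions are required only until the scheme first violates (2). Let $M^*(k)$ be the least memory with which some scheme making at most $kr$ queries is correct with probability at least $1/2$ on every instance of the class.

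**Corollary 1 (Minimax tradeoff).** *Let $p\ge4\ln(16r)$, $\delta\le1/(3pr)$, $0<F\le p/7$ and $0\le K\le r\sqrt{pF}/5$. There is an absolute constant $C$ such that, for $C\ln Q\le k\le p/4-1$,*

$$K+\frac{rF}{128(k+1)}-\sqrt r-8\ \le\ M^*(k)\ \le\ K+\frac{C\,rF}{k}+C(p+r)\ln Q.$$

The range of $K$ is the full one up to a constant, since $\mathbb K_{i,j}\le2r\sqrt{pF}$ always holds in the class.

Within these ranges, a memory budget $M\ge K+2C(p+r)\ln Q$ calls for $k$ of order $rF/(M-K)$. For example, take $K=0$, $F=p/7$ and $\ln^2Q\ll r\le p$. Reversal within a sufficiently large constant number of parameter vectors then takes $\Theta(r^2/\ln Q)$ queries. On these loops, walking backwards costs almost as much as UFOM's recomputation.

If the record does not fit in memory, the two approaches can be combined.

**Corollary 2 (Fixed memory).** *Under Assumptions 1 and 2, suppose the losses can be queried in any order, as in ABLO. Let $k=\min(p,\lceil\ln Q\rceil)$. Iterates satisfying (2) can be produced in reverse order using $O(p+r)$ words. With probability at least $1-1/Q$, the number of queries is*

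$$O\Big(r\log Q+\frac rp\sum_{l=1}^r\Big(\mathbb K_{l-1,l}+\frac{C_\rho}{k}\mathbb F_{l-1,l}\Big)_+\Big).$$

Each summand is $O(p)$, so the second term is never worse than $O(r^2)$. The gradient is obtained on every run, without UFOM's added variance.

## 5. An Example

We report no experiments. The following calculation shows why the sign in $\mathbb K$ matters.

For $|t|\le\rho$ we have $-\ln(1-t)\le t+t^2/(1-\rho)$. Suppose $\alpha_lL_2\le\min(\rho,r^{-1/2})$, so that $\mathbb F_{0,r}\le p$. Already with $k=1$, Theorem 1 bounds the memory by

$$\max_{i\le j}\sum_{l=i+1}^j\alpha_l\,\Delta\mathcal L^{in}(x_{l-1})+O\big((p+r)\log Q\big),$$

where $\Delta$ is the Laplacian. Suppose, for instance, that $\alpha_lL_2=r^{-1/2}$ and that half the Hessian eigenvalues are $L_2$ and half are $-L_2$. Paying for each contracting direction at each step would cost about $p\sqrt r/2$ nats. The sum above is zero, although the Hessians have full rank.

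Such cancellation occurs when the model output is affine in each single parameter, as in matrix factorizations and deep linear networks. The Hessian is then the Gauss–Newton matrix plus a term with zero diagonal. That term does not contribute to the Laplacian, whatever its rank.

## 6. Conclusion

Walking the inner loop backwards costs its net volume contraction, plus an excess inversely proportional to the number of queries per step. SBR attains this cost, and neither term can be removed. The sharp constant in the second term remains open, as does a lower bound for a single fixed inner loss.

## References

- Aurell, E., Gawędzki, K., Mejía-Monasterio, C., Mohayaee, R., Muratore-Ginanneschi, P. Refined second law of thermodynamics for fast random processes. *J. Stat. Phys.*, 2012.
- Bakong, K., Massoulié, L., Oyallon, E., Scaman, K. Unbiased approximate vector-Jacobian products for efficient backpropagation. arXiv:2602.14701, 2026.
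- Behrmann, J., Grathwohl, W., Chen, R. T. Q., Duvenaud, D., Jacobsen, J.-H. Invertible residual networks. *ICML*, 2019.
- Bennett, C. H. Logical reversibility of computation. *IBM J. Res. Dev.*, 1973.
- Campbell, E. Random compiler for fast Hamiltonian simulation. *Phys. Rev. Lett.*, 2019.
- Davidson, K. R., Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Griewank, A. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optim. Methods Softw.*, 1992.
- Haroutunian, E. A. Bounds for the exponent of the probability of error for a semicontinuous memoryless channel. *Probl. Peredachi Inf.*, 1968.
- Ho, J., Lohn, E., Abbeel, P. Compression with flows via local bits-back coding. *NeurIPS*, 2019.
- Landauer, R. Irreversibility and heat generation in the computing process. *IBM J. Res. Dev.*, 1961.
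- Likhosherstov, V., Song, X., Choromanski, K., Davis, J., Weller, A. Debiasing a first-order heuristic for approximate bi-level optimization. *ICML*, 2021.
- MacKay, M., Vicol, P., Ba, J., Grosse, R. Reversible recurrent neural networks. *NeurIPS*, 2018.
- Maclaurin, D., Duvenaud, D., Adams, R. P. Gradient-based hyperparameter optimization through reversible learning. *ICML*, 2015.
- McCallum, S., Foster, J. Efficient, accurate and stable gradients for neural ODEs. arXiv:2410.11648, 2024.
- Nair, G. N., Evans, R. J. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM J. Control Optim.*, 2004.
- Proesmans, K., Ehrich, J., Bechhoefer, J. Finite-time Landauer principle. *Phys. Rev. Lett.*, 2020.
- Shaban, A., Cheng, C.-A., Hatch, N., Boots, B. Truncated back-propagation for bilevel optimization. *AISTATS*, 2019.
- Simchowitz, M., El Alaoui, A., Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
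- Tatikonda, S., Mitter, S. Control under communication constraints. *IEEE Trans. Autom. Control*, 2004.
- Viola, L., Knill, E. Random decoupling schemes for quantum dynamical control and error suppression. *Phys. Rev. Lett.*, 2005.
- Zhang, Y., Jaeger Mountain, A., Li, B., Giannakis, G. B. Binomial gradient-based meta-learning for enhanced meta-gradient estimation. arXiv:2604.13263, 2026.

# Supplementary Materials

## A. Related Work

**Reversible differentiation.** The closest algorithm is that of Maclaurin et al. (2015), later adapted to recurrent networks by MacKay et al. (2018). It saves the bits lost to momentum decay, and our rescaling line is their device. Their record is proportional to $p$ per step, whatever the loss. McCallum and Foster (2024) make ODE solvers algebraically reversible with two coupled states, and stabilize them by damping every coordinate. Line 3 of SBR is the compute-and-uncompute construction of Bennett (1973). The fixed-point inverse and the series for the logarithm are used as in Behrmann et al. (2019). Randomized vector-Jacobian products (Bakong et al., 2026) save resources in a different way, by adding variance.

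**Volume and information.** The link between contraction and lost information goes back to Landauer (1961). Local bits-back coding (Ho et al., 2019) realizes a signed log-determinant as a code length, and its black-box version forms the full Jacobian. Part 1 of Theorem 2 is a volume argument of the kind used in data-rate theorems (Tatikonda and Mitter, 2004; Nair and Evans, 2004). In thermodynamics, erasure in finite time has an excess cost inversely proportional to its duration (Aurell et al., 2012; Proesmans et al., 2020). Our $1/k$ term is an analogue with queries in place of physical time. We know of no earlier bound of this form for reversing an algorithm.

**Proof techniques.** Averaging by random signed permutations comes from randomized dynamical decoupling (Viola and Knill, 2005). Line 2 resembles the random product formulas of Campbell (2019). The Gaussian conditioning in Theorem 2 is standard in matrix-vector lower bounds (Simchowitz et al., 2018). Combining a strong converse with a change of measure follows the sphere-packing argument of Haroutunian (1968).

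## B. Proofs

### B.1 Theorem 1 and Proposition 1

We prove three lemmas first. Without rounding, move $i$ of line 2 multiplies the buffer by $I+X_i/k$, where

$$X_i=\begin{pmatrix}-I\\ \Pi_i^\top\end{pmatrix}E_i\begin{pmatrix}I&\Pi_i\end{pmatrix}.$$

Put $S_0=I$ and $S_i=(I+X_i/k)S_{i-1}$. The linearization of lines 2 and 3 is

$$G=\operatorname{diag}\big((I-B)^{-1},I\big)\,S_k.$$

**Lemma 1.** *Let $B$ be symmetric with $\|B\|\le\rho$, and let $\kappa=-\ln\det(I-B)$. Then $\|G\|$ and $\|G^{-1}\|$ are $O(1)$, and for every fixed $w$,*

$$\mathbb E\|G\Pi_0w\|^2\le\exp\Big(\frac{\kappa+C_\rho\|B\|_F^2/k}{p}\Big)\|w\|^2.$$

*Proof.* The series $\sum_d d^2\rho^{d-1}$ converges, so (4) gives $\|X_i\|=O(1)$ and $\|X_i\|_F=O(\|B\|_F)$. Since $\Pi_i\Pi_i^\top=I$, we have $X_i^2=0$. Thus $I+X_i/k$ has determinant one and inverse $I-X_i/k$. Any product of at most $k$ such factors has norm $O(1)$, and so does its inverse. This proves the first claim.

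For a $p\times p$ matrix $M$, let

$$\mathcal A(M)=\operatorname{diag}(-M,0)+\frac{\operatorname{tr}M}{2p}I_{2p}.$$

The map $\mathcal A$ is linear, $\operatorname{tr}\mathcal A(M)=0$, and $\|\mathcal A(M)\|_F\le\|M\|_F$. By (3), $\mathbb EE_i=C_i-\frac{\operatorname{tr}C_i}{2p}I$, and $\operatorname{tr}E_i=\frac12\operatorname{tr}C_i$. Applying (3) to $\Pi_i$ now gives $\mathbb EX_i=\mathcal A(C_i)$.

Define $\bar X=\mathcal A(-\ln(I-B))$ and $H=e^{-\bar X}S_k$. Then $\|\bar X\|=O(1)$, $\|\bar X\|_F=O(\|B\|_F)$, and

$$G=e^{\kappa/(2p)}H,\qquad\det H=1.\tag{6}$$

We show that $H$ is close to $I$. Let $\Sigma_i=\frac1k\sum_{m\le i}(X_m-\bar X)$. We have

$$\sum_{m\le i}C_m+i\ln(I-B)=\sum_{d\ge1}\big(d^3\lfloor i/d^3\rfloor-i\big)\frac{B^d}{d},$$

and the right side has Frobenius norm at most $\sum_d d^2\rho^{d-1}\|B\|_F$. Hence $\|\mathbb E\Sigma_i\|_F=O(\|B\|_F/k)$. Pairwise independence of the $X_m$ then gives

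$$\mathbb E\|\Sigma_i\|_F^2=O(\|B\|_F^2/k)\qquad(i\le k).\tag{7}$$

Put $U_i=(I+\bar X/k)^{k-i}$. Telescoping and then summing by parts,

$$S_k-U_0=\sum_{i=1}^kU_i(\Sigma_i-\Sigma_{i-1})S_{i-1}
=\Sigma_kS_{k-1}+\sum_{i<k}\big(U_i\Sigma_iS_{i-1}-U_{i+1}\Sigma_iS_i\big).$$

The matrices $U_i$ and $S_i$ have operator norm $O(1)$, and consecutive ones differ by $O(1/k)$. Therefore

$$\|S_k-U_0\|_F=O\Big(\|\Sigma_k\|_F+\frac1k\sum_{i<k}\|\Sigma_i\|_F\Big).$$

Also $\|e^{\bar X/k}-I-\bar X/k\|_F=O(\|B\|_F/k^2)$, so telescoping gives $\|U_0-e^{\bar X}\|_F=O(\|B\|_F/k)$. Together with (7), these bounds yield

$$\mathbb E\|H-I\|_F^2=O(\|B\|_F^2/k).$$

Let $\lambda_1,\dots,\lambda_{2p}$ be the eigenvalues of $H^\top H$. They are bounded above and below by positive constants, and $\sum_m\ln\lambda_m=0$ by (6). Using $\ln\lambda\ge1-1/\lambda$,

$$\|H\|_F^2-2p=\sum_m(\lambda_m-1-\ln\lambda_m)\le\sum_m\frac{(\lambda_m-1)^2}{\lambda_m}=O(\|H-I\|_F^2).$$

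Finally, (3) in dimension $2p$ gives

$$\mathbb E\|G\Pi_0w\|^2=e^{\kappa/p}\,\frac{\mathbb E\|H\|_F^2}{2p}\|w\|^2\le e^{\kappa/p}\Big(1+\frac{C_\rho\|B\|_F^2}{kp}\Big)\|w\|^2.\qquad\square$$

Let $\gamma>0$ be a small rational constant depending only on $\rho$. Set $R=\gamma Q^{-2}$. Let $\eta$ be the largest power of two with $\nu:=\eta\sqrt{2p}\le\gamma RQ^{-2}$.

Write $w_j$ for the buffer after stage $j$ and $G_j$ for that stage's matrix $G$. Let $h_j$ be its number of right shifts minus its number of left shifts.

**Lemma 2.** *With $O(\log Q)$ iterations in the routine for $\Phi_j^{-1}$, every stage satisfies (2), $R\le\|w_j\|\le4R$, and*

$$4^{h_j}\|w_j\|^2\le e^{1/r}\|G_j\Pi_0w_{j-1}\|^2.$$

*Each stage makes $O(1)$ shifts, all in the same direction.*

*Proof.* We use induction on $j$. Since $\|B\|\le\rho$, each computed vector $B^dz$ has error $O(\nu)$. The coefficients of $C_i$ sum to at most $k$, so each $y$ has error $O(\nu)$. After line 2, the buffer therefore equals $S_k\Pi_0w_{j-1}+O(k\nu)$ and has norm $O(R)$.

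In line 3 we have $x'-\Phi_j(x)=a+O(\nu)$. This has norm $O(R)$, which is at most $\delta$ for small $\gamma$.

The map $z\mapsto x'+\nabla f_j(z)$ is a $\rho$-contraction with fixed point $\Phi_j^{-1}(x')$. Write this point as $x+\xi$. Then $\|\xi\|\le\|x'-\Phi_j(x)\|/(1-\rho)=O(R)$. The iteration starts at distance $O(Q)$ from the fixed point, so it reaches error $O(\nu)$ in $O(\log Q)$ steps. Taylor's theorem gives

$$x'-\Phi_j(x)=(I-B)\xi+O(QR^2).$$

The new value of $a$ is thus $(I-B)^{-1}a+O(\nu+QR^2)$.

After line 3, the buffer equals $G_j\Pi_0w_{j-1}+O(\gamma R/Q)$. The main term has norm $\Theta(R)$ by Lemma 1. A shift halves or doubles the buffer up to an error of $\nu$, so it cannot jump across the interval $[R,4R]$. Line 4 therefore makes $O(1)$ shifts in one direction, and

$$2^{h_j}w_j=G_j\Pi_0w_{j-1}+O(\gamma R/Q).$$

Since $Q\ge r$, the inequality follows for small $\gamma$. $\square$

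**Lemma 3.** *With probability at least $1-1/Q$, all windows satisfy*

$$2p\ln2\sum_{l=i+1}^jh_l\le\mathbb K_{i,j}+\frac{C_\rho}k\mathbb F_{i,j}+p\ln(16e\,rQ).\tag{8}$$

*Proof.* Fix $i<r$. The matrix $B_l$ is determined before the seed of stage $l$ is drawn. By Lemmas 1 and 2,

$$Z_j=\frac{\|w_j\|^2}{\|w_i\|^2}\;4^{h_{i+1}+\dots+h_j}\exp\Big(-\frac{\mathbb K_{i,j}+C_\rho\mathbb F_{i,j}/k}{p}-\frac{j-i}r\Big),\qquad j\ge i,$$

is a nonnegative supermartingale with $Z_i=1$. By the maximal inequality, it exceeds $rQ$ with probability at most $1/(rQ)$. Take a union bound over $i$, use $\|w_j\|^2/\|w_i\|^2\ge1/16$, and take logarithms. $\square$

*Proof of Proposition 1.* Lemma 2 gives (2). Right and left shifts undo each other, and the log says which recovered blocks were zero fills. Line 3 is undone by

$$x:=[\Phi_j^{-1}(x')]-a,\qquad a:=x'-[\Phi_j(x)].$$

This restores $x_{j-1}$, and with it the routine for $B$. The moves of line 2 are then undone from $i=k$ down to $1$, using the invariance of $a+\Pi_ib$. Line 1 is a signed permutation. So the whole state is restored exactly.

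Applying each of $C_1,\dots,C_k$ once takes at most $\sum_d d\lfloor k/d^3\rfloor\le2k$ products. Each is applied twice in each sweep.

All stored numbers have magnitude $Q^{O(1)}$, and $\eta=Q^{-O(1)}$. The scheme keeps $O(1)$ vectors, and each log entry takes $O(1)$ words. $\square$

*Proof of Theorem 1.* Let $T_j$ be the number of blocks on the tape after stage $j$. Then $T_j=\max(T_{j-1}+h_j,0)$, and hence

$$T_j=\max_{i\le j}\sum_{l=i+1}^jh_l.$$

A block takes $2p\ln2$ nats, and the backward sweep retraces the same states. Apply Lemma 3 and Proposition 1. $\square$

### B.2 Theorem 2

We give the scheme $c_l$ for free in both stages numbered $l$. Every query to $f_l$ can then be answered with one product $B_lz$. We also let it read all its random bits for free at any time. Put $A_l=I-B_l$ and $n=j-i$.

*Proof of part 1.* Fix the random bits and all $u_l$ with $l\notin(i,j]$. We have $c_l=u_l-A_lx_{l-1}$, and $x_{l-1}$ depends only on $u_1,\dots,u_{l-1}$. By Fubini's theorem, the triangular map $(u_l)_{i<l\le j}\mapsto(c_l)_{i<l\le j}$ preserves Lebesgue measure.

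Fix a possible content $\mathsf m$ of the memory after forward stage $j$. It determines $x_j$, the remaining forward stages, and the backward stages $r,\dots,j+1$. So for $i<l\le j$, the scheme's reconstruction $\hat x_l$ of $x_l$ is a function of $\mathsf m$ and $c_{l+1},\dots,c_j$. Here we take $\hat x_j=x_j$.

Let $\mathcal B$ be the unit ball. On a correct run, $\hat x_l=x_l$, $\|x_l-u_l\|\le\delta$ and $\|x_{l-1}\|\le1+\delta$. Since $\|A_l^{-1}\|\le2$,

$$c_l\in\hat x_l+\delta\mathcal B+(1+\delta)A_l\mathcal B\ \subseteq\ \hat x_l+(1+3\delta)A_l\mathcal B.$$

Integrate over $c_{i+1}$ first, then over $c_{i+2}$, and so on, and divide by $\operatorname{vol}(\mathcal B)^n$. The probability of a correct run with content $\mathsf m$ is at most

$$(1+3\delta)^{pn}\prod_{l=i+1}^j\det A_l\le e^{1-\mathbb K_{i,j}}.$$

At most $2e^{\mathbb K_{i,j}-t}$ strings have length at most $\mathbb K_{i,j}-t$ nats. Summing over them proves the claim. $\square$

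For part 2, we add curvature in all directions that the scheme never examines. This leaves its run unchanged and increases the contraction. Part 1 then limits how likely such a run can be.

*Proof of part 2.* Set

$$s=\frac{\sigma^2}{2(k+1)},\qquad D=\frac{np\sigma^2}{8(k+1)}.$$

Let $\mathbb P_0$ be the law of the experiment (5). Let $\mathbb P_s$ be its law when $sI$ is added to $\bar B_l$ for $i<l\le j$. In either experiment, stop the scheme if it tries to exceed its query budget.

The run depends on the matrices in the window through at most $(k+1)n$ adaptively chosen products. These are the scheme's queries and the products $B_lx_{l-1}$ that define $c_l$. Let the *transcript* $\omega$ consist of these products, the random bits, all the $u_l$, and the matrices outside the window. It determines the memory used and whether the run is correct.

Let $P_l$ be the orthogonal projection onto the span of the vectors multiplied by $B_l$. Define

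$$B_l'=B_l+s(I-P_l)\quad(i<l\le j),$$

and $B_l'=B_l$ outside the window.

*Step 1: change of measure.* At any point in the run, let $\mathcal V_l$ be the orthogonal complement of the vectors multiplied by $B_l$ so far. We claim that under $\mathbb P_s$, given the past, the compressions of $B_l-\bar B_l$ to the spaces $\mathcal V_l$ are independent. Each is $sI$ plus a symmetric matrix with independent centered Gaussian entries, of variance $2\sigma^2/p$ on the diagonal and $\sigma^2/p$ above it.

This holds at the start. A product with new information amounts to a product with a unit vector $z\in\mathcal V_l$. Its component in $\mathcal V_l^\perp$ is already known by symmetry. By orthogonal invariance, the following three objects are independent:

- the number $\zeta=z^\top(B_l-\bar B_l)z$, with law $\mathcal N(s,2\sigma^2/p)$;
- the component of $(B_l-\bar B_l)z$ in $\mathcal V_l\cap z^\perp$, whose law does not depend on $s$;
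- the compression to $\mathcal V_l\cap z^\perp$, which has the claimed form.

The claim follows by induction. It also holds under $\mathbb P_0$, with $s$ replaced by $0$.

Let $\zeta_1,\zeta_2,\dots$ be the at most $(k+1)n$ numbers revealed in this way. The likelihood ratio of the transcript under $\mathbb P_s$ and $\mathbb P_0$ is

$$\mathcal R(\omega)=\exp\Big(\frac p{2\sigma^2}\sum_m\big(s\zeta_m-s^2/2\big)\Big).$$

Given $\omega$, the law of $B=(B_l)_l$ under $\mathbb P_s$ equals the law of $B'$ under $\mathbb P_0$. So for every event $\mathcal E$,

$$\mathbb P_s\big((\omega,B)\in\mathcal E\big)=\mathbb E_0\big[\mathcal R(\omega)\,\mathbf 1\{(\omega,B')\in\mathcal E\}\big].\tag{9}$$

Write $Y=\frac{ps}{2\sigma^2}\sum_m\zeta_m$. Since $(k+1)nps^2/(4\sigma^2)=D/2$, we have $\ln\mathcal R\ge Y-D/2$. Under $\mathbb P_0$, $Y$ is the final value of a martingale, with $\mathbb E_0Y=0$ and $\mathbb E_0Y^2\le D$. Chebyshev's inequality gives

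$$\mathbb P_0(\ln\mathcal R<-D-4)\le\frac D{(D/2+4)^2}\le\frac18.\tag{10}$$

*Step 2: the added contraction.* On a regular instance, $\|B_l\|\le1/2$ and $\|B_l'\|\le1/2$, because $s\le\sigma$. By concavity of $\ln\det$ and the bound $A_l^{-1}\succeq\frac23I$, each $l$ in the window satisfies

$$\ln\det(I-B_l')\le\ln\det A_l-s\operatorname{tr}\big(A_l^{-1}(I-P_l)\big)\le\ln\det A_l-\tfrac23s\,(p-\operatorname{rank}P_l).$$

The ranks sum to at most $(k+1)n\le np/4$. Hence

$$\mathbb K_{i,j}(B')\ge\mathbb K_{i,j}(B)+\frac{snp}2=\mathbb K_{i,j}(B)+2D.\tag{11}$$

*Step 3: conclusion.* Let $\mathcal E$ be the set of pairs $(\omega,B)$ for which all $\|B_l\|\le1/2$, the run is correct, and the memory is at most $\mathbb K_{i,j}(B)-D-8$. Part 1, applied conditionally on the matrices, gives $\mathbb P_s(\mathcal E)\le2e^{-D-7}$.

Let $\mathcal G$ be the event in the theorem. On $\mathcal G$ the memory is at most $\mathbb K_{i,j}(B)+D-8$, so $(\omega,B')\in\mathcal E$ by (11). Now (9) and (10) give

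$$\mathbb P_0(\mathcal G)\le\frac18+e^{D+4}\cdot2e^{-D-7}=\frac18+2e^{-3}<\frac14.\qquad\square$$

### B.3 Theorem 3

Choose $t_0\in(1/\rho,1)$ and put $\delta_0=1-t_0$. Choose an even function $\psi$ whose second derivative is Lipschitz, takes values in $[0,\rho]$, is supported in $[-t_0,t_0]$, and has integral $2$. Then $\psi'(t)=\operatorname{sign}t$ for $|t|\ge t_0$.

Draw $c_0,\dots,c_r$ independently and uniformly from $\{\pm1\}^p$. Set $x_0=c_0$ and

$$f_j(x)=\sum_{m=1}^p\psi(x^{(m)})-c_j^\top x.$$

If $\|x-c_{j-1}\|<\delta_0$, then $\nabla^2f_j(x)=0$ and $\Phi_j(x)=x-c_{j-1}+c_j$. By induction, a correct run has $\|x_j-c_j\|\le j\delta$ for all $j$. So every $B_j$ vanishes, and the signs of $x_j$ equal $c_j$.

Fix the random bits. On a correct run, the memory after forward stage $r$ determines $x_r$, and hence $c_r$ and $f_r$. Running backward stage $r$ then gives $c_{r-1}$, and so on down to $c_0$. Each memory content is therefore correct for at most one of the $2^{(r+1)p}$ inputs. There are at most $2^{rp-2}$ strings of at most $rp-3$ bits. $\square$

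### B.4 Corollaries 1 and 2

*Proof of Corollary 1.* For the upper bound, run SBR with $\lfloor k/16\rfloor$ transfer moves per stage. For large $C$, Proposition 1 gives at most $k$ queries per loss, and Theorem 1 bounds the memory.

For the lower bound, use (5) with $\sigma=\frac14\sqrt{F/p}\le\frac1{10}$ and $\bar B_l=\tau I$, where $|\tau|\le\sigma$ is chosen next. Let $\chi(t)$ be $t$ clipped to $[-\frac12,\frac12]$, and put $\ell(t)=-\ln(1-\chi(t))$. The function $\ell$ is $2$-Lipschitz, and $\chi(t)\le\ell(t)\le t+t^2$. Define the continuous function

$$g(\tau)=\mathbb E\operatorname{tr}\ell(\tau I+\sigma W_1).$$

Since $\mathbb E\operatorname{tr}W_1^2=p+1$, we have $g(-\sigma)\le p(-\sigma+3\sigma^2)<0$.

Next, $W_1$ and $-W_1$ have the same law. The sum $\chi(\sigma+t)+\chi(\sigma-t)$ is nonnegative, and it equals $2\sigma$ when $|t|\le3\sigma$. As $\mathbb P(\|W_1\|\le3)\ge7/8$, we get $g(\sigma)\ge\frac78p\sigma\ge K/r$. We can therefore choose $\tau$ with $g(\tau)=K/r$.

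By the Hoffman–Wielandt inequality, $\operatorname{tr}\ell(\cdot)$ is $2\sqrt p$-Lipschitz in Frobenius norm. The matrix $B_l$ is a $\sigma\sqrt{2/p}$-Lipschitz function of $N_l$. The Gaussian Poincaré inequality thus gives $\operatorname{Var}\operatorname{tr}\ell(B_l)\le8\sigma^2\le0.08$.

Apply Kolmogorov's maximal inequality. With probability at least $1-\frac18-0.08>\frac34$, the instance is regular and

$$|\mathbb K_{0,j}-jK/r|\le\sqrt r\quad\text{for all }j.$$

This event depends only on the matrices. On it, $\|B_l\|_F^2\le16\sigma^2p=F$ and every $\mathbb K_{i,j}$ is at most $K+2\sqrt r$. Also $\|\nabla f_l(x_{l-1})\|=\|x_{l-1}-u_l\|\le3$ as long as (2) holds. So the instance belongs to $\mathcal C(K,F)$, and $\mathbb K_{0,r}\ge K-\sqrt r$.

For a scheme attaining $M^*(k)$, this event and correctness hold together with probability greater than $3/8$. Part 2 of Theorem 2, for the window $(0,r]$, forces

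$$M^*(k)\ge K-\sqrt r+\frac{rp\sigma^2}{8(k+1)}-8.$$

Substitute $p\sigma^2=F/16$. $\square$

*Proof of Corollary 2.* Run SBR and keep all seeds. Whenever the tape exceeds $p\ln(16e\,rQ)+p\ln Q$ nats after a stage, erase it and start a new *segment*. The memory is then always $O(p+r)$ words.

Lemmas 2 and 3 do not depend on which bits are popped, so (8) still holds. Every completed segment therefore contains a window with $\mathbb K_{i,j}+C_\rho\mathbb F_{i,j}/k>p\ln Q$. The number of segments is at most

$$1+\frac1{p\ln Q}\sum_l\Big(\mathbb K_{l-1,l}+\frac{C_\rho}k\mathbb F_{l-1,l}\Big)_+.$$

Reverse the segments from last to first. For each one, rebuild its tape by rerunning from $x_0$ with the recorded seeds. This costs $O(r\log Q)$ queries per segment. $\square$

### B.5 Proposition 2

We have $\|I-\nabla^2f_j\|\le1+\alpha_j\mu$ everywhere. Hence $\|x_j-\phi_j\|\le\varepsilon_1:=(r+1)\Lambda\delta$ for all $j$.

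Let $v_j'$ be the vectors $v_j$ computed along the points $x_j$. Both $v_j$ and $v_j'$ have norm at most $\Lambda L_1$. Also $\|v_r-v_r'\|\le L_2\varepsilon_1$, and

$$\|v_{j-1}-v_{j-1}'\|\le(1+\alpha_j\mu)\|v_j-v_j'\|+\alpha_jL_3\varepsilon_1\Lambda L_1.$$

It follows that $\|v_j-v_j'\|\le\varepsilon_2:=2L^3\Lambda^2\varepsilon_1$ for all $j$. The change in (1) is at most

$$L_2\varepsilon_1+M_1\varepsilon_2+\sum_j\alpha_j\big(L_2\varepsilon_2+L_3\varepsilon_1\Lambda L_1\big)=O(L^6\Lambda^3\delta).\qquad\square$$
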